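# Concordance-assisted learning with more than two treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Concordance-assisted learning estimates a prescriptive index for two treatments at the parametric rate without a model for the baseline or the link. Liang et al. (2018) gave a sparse version and left the extension to $K>2$ treatments open. We answer this question when the contrasts are an unknown strongly monotone Lipschitz map of $K-1$ linear indices. With $q$ active covariates among $p$, a matched-pair algorithm estimates the index space in nearly linear time with error of order
$$\Big(\frac{q\log p}{n}\Big)^{1/2}+\Big(\frac{q\log p}{n^2}\Big)^{1/(K+1)}.$$
It needs no smoothness of the covariate density. A minimax lower bound matches this rate up to constants for bounded $q$, and up to logarithmic factors when $q\log p\le n^\gamma$ with $\gamma<1/2$. Root-$n$ estimation is therefore possible with three treatments and impossible with four. We also characterize the criteria of any finite order that are maximized by every true index. For two treatments they are rank statistics, and for three or more they are constant.

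**Keywords:** concordance-assisted learning, multiple treatments, minimax rate, monotone map, variable selection.

## 1. Introduction

A treatment regime maps the covariates of a patient to one of the available treatments. Trials often compare more than two treatments and record many covariates that have no bearing on the choice. It is then useful to find a prescriptive index, that is, a few sparse linear combinations of the covariates that determine how the treatments compare.

Regression methods obtain such an index from a model for the outcome or for the contrast (Murphy, 2003; Qian and Murphy, 2011), and Qi et al. (2020) give a version for many treatments. They depend on the form of that model. Value search avoids the model (Zhang et al., 2012) and also extends to many treatments (Zhou et al., 2023). Its objective is hard to optimize and its coefficients converge slowly.

For two treatments, Fan et al. (2017) proposed concordance-assisted learning, building on the rank estimators of Han (1987) and Cavanagh and Sherman (1998). If the contrast is an increasing function of a linear index, the index maximizes the concordance and can be estimated at the root-$n$ rate. Liang et al. (2018) combined a hinge surrogate with a lasso penalty. They bounded the distance to the surrogate minimizer by $O_p(q^2\sqrt{(\log p)^3/n})$, and named more than two treatments as a direction for future work.

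In this paper, we determine how much of this theory survives with $K$ treatments. We extend the pairwise ordering behind concordance to vector contrasts, propose a sparse estimator, and prove two impossibility results. For fixed $p$ the answer is as follows.

| Treatments | Informative concordance criterion | Minimax rate for the index |
|---|---|---|
| $K=2$ | exists, and must be a rank statistic | $n^{-1/2}$ |
| $K=3$ | does not exist | $n^{-1/2}$ |
| $K\ge4$ | does not exist | $n^{-2/(K+1)}$ |

Our contribution concerns $K\ge3$. The closest rate results are for multi-index regression with twice differentiable links and fixed $p$. Hristache et al. (2001) reach the root-$n$ rate with at most three indices, and Dalalyan et al. (2008) reach it up to a logarithm with at most four. Our links need only be Lipschitz and strongly monotone, and $p$ may far exceed $n$. We are not aware of an earlier sharp rate beyond the root-$n$ range. Monotone vector links appear in Agarwal et al. (2014) and Shi et al. (2018), and Komarova (2026) studies a different obstruction to rank methods in multinomial choice.

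Several of our tools come from earlier work. The update is a vector, pairwise-difference (Honoré and Powell, 2005) form of the scores of Kalai and Sastry (2009), Balabdaoui et al. (2019) and Dai et al. (2022). Thresholding at an enlarged sparsity level follows Jain et al. (2014). The use of rare close pairs, and lower bounds that perturb two nuisance functions with shared signs, come from functional estimation (Robins et al., 2008, 2009; Shen et al., 2020). Casalaina-Martin et al. (2017) also treat a criterion with several observations as a polynomial in the distribution.

Section 2 introduces the model and the algorithm. Section 3 gives the error bound, and Section 4 gives the impossibility results. All proofs are in the Appendix.

## 2. Method

We first fix notation, then review concordance and extend its model, and finally describe the estimator.

### 2.1 Notation

We observe $n$ independent copies of $(X,A,Y)$. Here $X\in\mathbb R^p$ holds the covariates, $A\in\{0,\dots,d\}$ is the treatment, $d=K-1$, and larger outcomes $Y$ are better. The vector of potential outcomes is $Y^*\in\mathbb R^K$. We assume $Y=Y^*(A)$, no unmeasured confounders, and known positive propensities $\pi_k(X)=P(A=k\mid X)$.

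For $k=1,\dots,d$ and any fixed function $\nu$, define
$$D_k(X)=E\{Y^*(k)-Y^*(0)\mid X\},\qquad w_k=\{Y-\nu(X)\}\Big\{\frac{I(A=k)}{\pi_k(X)}-\frac{I(A=0)}{\pi_0(X)}\Big\}.$$
Then $E(w\mid X)=D(X)\in\mathbb R^d$. A prime on an observation denotes an independent copy.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The matrix $G_S$ is $G$ with the columns outside $S$ set to zero, and $\|G\|_{(k)}=\max_{|S|\le k}\|G_S\|_F$.

### 2.2 Concordance-assisted learning overview

For $K=2$ the concordance function is
$$C(\beta)=E\big[\{D(X)-D(X')\}\,I(\beta^TX>\beta^TX')\big].$$
It is maximized by any $\beta$ for which $D$ is an increasing function of $\beta^Tx$. The reason is that $D(x)-D(x')$ and $\beta^T(x-x')$ never have opposite signs.

For general $K$ we take a $d\times p$ index matrix $B$ and require
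$$D(x)=Q(Bx),\qquad \{D(x)-D(x')\}^TB(x-x')\ge0, \tag{1}$$
with $Q$ unknown. Suppose that patient $x$ receives treatment $k\ge 1$ with probability $1/K+c(Bx)_k$, for a small $c>0$. Then (1) says that swapping the allocations of two patients never raises their total expected outcome.

Model (1) contains linear contrasts, separate increasing links for each treatment, and gradients of convex functions. It does not depend on the reference treatment: changing the reference multiplies $D$ by an invertible matrix $G$, and $B$ becomes $G^{-T}B$.

One might instead impose the two-treatment model on every pair of treatments, but this loses the unknown link. With strictly increasing links and linearly independent $\beta_1,\beta_2$, the identity $Q_1(\beta_1^Tx)-Q_2(\beta_2^Tx)=Q_3(\beta_3^Tx)$ on $\mathbb R^p$ is Pexider's equation. Its monotone solutions are affine (Aczél, 1966).

Our target is the row space of $B$, whose orthogonal projection is denoted by $P_B$.

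### 2.3 Sparse matched concordance-assisted learning

Let $B$ have at most $q$ nonzero columns, and put $s=\min(p,C_0q)$. A *frame* is a $d\times p$ matrix $U$ with orthonormal rows and at most $s$ nonzero columns.

If two patients have nearly the same $UX$, a systematic difference between their contrasts must come from the part of $B$ that $U$ misses. Given parameters $\lambda,h,\tau$, put $N=\lambda^2h^d$. The *score* $\hat F(U)$ is computed as follows.

1. Take a Poisson$(\lambda)$ number of patients who have not been used before.
2. Partition $\mathbb R^d$ into a grid of cubes of side $h$. Place each patient in the cube containing $UX$.
3. In each cube with at least two patients, form $(w-w')(X-X')^T$ from the first two. Clip its entries to $[-\sqrt{N/\tau},\sqrt{N/\tau}]$.
4. Add these matrices and divide by $N$.

Let $\mathcal H_s$ keep the $s$ columns of largest norm. Let $M$ be the constant in Section 3, and let $\mathcal N$ be a finite $1/(4M^3)$-net, in Frobenius norm, of $\{\Gamma\in\mathbb R^{d\times d}:\|\Gamma\|\le M\}$. The step size $\eta$ and the integers $C_0,C_1,T$ depend only on $K$ and $M$.

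Given an accuracy $\varepsilon$ and a failure probability $\alpha$, put $L=\lceil\log_2(\sqrt{2d}M^2/\varepsilon)\rceil$. Start from any frame $U$.

**Repeat** for stages $l=0,\dots,L-1$:

1. Set $r=2^{-l}M\sqrt d$, $\tau=C_1\{\log(p/\alpha)+L-l\}$ and
$$N=C_1q\tau/r^2,\qquad \lambda=\max\{N,\ N^{1/2}(C_1/r)^{d/2}\},\qquad h=(N/\lambda^2)^{1/d}.$$
2. For each $\Gamma\in\mathcal N$, start from $B_0=\Gamma U$. For $i=0,\dots,T-1$, choose a frame $U_i$ whose row space contains that of $B_i$, and set
$$B_{i+1}=\mathcal H_s\{B_i+\eta\hat F(U_i)\}.$$
3. Among all frames scored in this stage, let the new $U$ be the one with the smallest $\|\hat F\|_{(3s)}$.

**Output:** $\hat U=U$. If the patients run out, output any frame.

For fixed $K$ and $M$, the algorithm takes $O(np+n\log n)$ arithmetic operations.

## 3. Error bound for matched pairs

We assume the following regularity conditions for some $M\ge1$. In (A2) and (A3), $U$ is any frame and $b$ is any unit vector with at most $3s$ nonzero entries.

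**(A1)** $D(x)=Q(Bx)$, where $B$ has at most $q$ nonzero columns and its $d$ singular values lie in $[1/M,M]$. The map $Q$ is $M$-Lipschitz, and $\{Q(y)-Q(y')\}^T(y-y')\ge\|y-y'\|^2/M$.

**(A2)** $UX$ has a density $f$. For every coordinate $j$, the variable $W=\{1+\|w\|^2+(b^TX)^2\}(1+X_j^2)$ satisfies
$$\int\{f(y)E(W\mid UX=y)\}^2dy\le M.$$

**(A3)** If $Ub=0$, then $f(y)\ge1/M$ and $f(y)\operatorname{Var}(b^TX\mid UX=y)\ge1/M$ on a subset of $[-M,M]^d$ of volume at least $1/M$.

Condition (A1) is the quantitative form of (1). Condition (A2) holds, by Jensen's inequality, if $f$ is bounded and $w$ and $b^TX$ have bounded eighth moments. Condition (A3) is a conditional restricted eigenvalue condition.

Given the moment bound on $w$, (A2) and (A3) hold for every centered log-concave design whose covariance eigenvalues are bounded above and away from zero. They still hold after its density is multiplied by any measurable function that is bounded above and away from zero.

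Put $\rho(U)=\|B-BU^TU\|_F$. Let $F(U)$ be the expectation of the score without clipping. Constants $c,C>0$ depend only on $K$ and $M$, and may change from line to line. In Lemmas 1 and 2 they do not depend on $s$.

**Lemma 1:** *Assume (A1)–(A3), $h\le1$ and $\lambda h^d\le1$. For every frame $U$,*
$$c\rho(U)-Ch\le\|F(U)\|_{(3s)}\le C\{\rho(U)+h\}. \tag{2}$$
*If $R$ is a $d\times d$ matrix with $\|R\|\le1/(2M^2)$ and the rows of $G$ lie in the row space of $U$, then*
$$\langle F(U),(I+R)B-G\rangle\ge c\rho(U)^2-Ch^2\|G\|_F^2. \tag{3}$$

**Lemma 2:** *Assume (A2). For a fixed frame $U$, with probability at least $1-2dpe^{-\tau}$,*
$$\|\hat F(U)-F(U)\|_{(3s)}\le C\sqrt{s\tau/N}.$$

**Lemma 3:** *There are $\eta,C_0,T$ and $\kappa>0$, depending only on $K$ and $M$, with the following property under (A1)–(A3). Suppose that a stage starts with $\rho(U)\le r\le M\sqrt d$, that $h\le\kappa r$ and $\lambda h^d\le1$, and that all its scores satisfy $\|\hat F-F\|_{(3s)}\le\kappa r$. Then it ends with $\rho(U)\le r/2$.*

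**Theorem 4:** *Assume (A1)–(A3). Let $0<\varepsilon<1$, $0<\alpha<1/2$ and $t=q\log(p/\alpha)$. If*
$$n\ge C\Big(\frac{t}{\varepsilon^2}+\frac{\sqrt t}{\varepsilon^{(K+1)/2}}\Big),$$
*then $\|\hat U^T\hat U-P_B\|_F\le\varepsilon$ with probability at least $1-\alpha$. Thus, with $\varepsilon$ chosen according to $n$, with the same probability*
$$\|\hat U^T\hat U-P_B\|_F\le C\Big\{\Big(\frac tn\Big)^{1/2}+\Big(\frac t{n^2}\Big)^{1/(K+1)}\Big\}.$$

For $K\le3$ the first term dominates. The second term balances the bias $h$ of a matched pair against the noise from about $n^2h^d$ pairs. When it dominates, most patients are left unmatched.

The estimator selects at most $C_0q$ covariates. On the event in Theorem 4, they include every covariate whose column of $P_B$ has norm above $\varepsilon$.

Suppose also that $E(b^TX)^2\le M$. Then $D(X)$ is within $C\varepsilon$ of $Q(B\hat U^T\hat UX)$ in $L_2$, so the best rule based on $\hat UX$ loses at most $C\varepsilon$ in value. The threshold search of the two-treatment method becomes a regression in $K-1$ variables, whatever the size of $p$.

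## 4. Limits of concordance-assisted learning

### 4.1 Minimax lower bound

Leaving most patients unmatched may look wasteful, but the second term of Theorem 4 cannot be avoided.

**Theorem 5:** *Fix $K\ge2$, $\gamma<1/2$ and $M\ge M_0(K)$. Let $K\le q\le p$, $q\log p\le n^\gamma$ and $t_0=q\log(ep/q)$. For $n\ge n_0(K,M,\gamma)$ and every estimator $\hat P$, there is a trial with equal randomization that satisfies (A1)–(A3) and in which, with probability at least $1/5$,*
$$\|\hat P-P_B\|_F\ge c\Big\{\Big(\frac{t_0}n\Big)^{1/2}+\frac1{\sqrt{\min(q,\log n)}}\Big(\frac{t_0}{n^2}\Big)^{1/(K+1)}\Big\}.$$

For bounded $q$, Theorems 4 and 5 agree up to constants. In particular, for fixed $p$ the minimax rate is
$$n^{-\min\{1/2,\ 2/(K+1)\}}.$$
For fixed $p$, the hard designs have densities bounded above and away from zero on a cube.

### 4.2 Criteria of finite order

Our estimator uses a bandwidth, which the two-treatment concordance does not. One may ask whether some fixed comparison of pairs, triples or larger groups could take its place.

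A *criterion of order $m\ge2$* is a function $C_P(B)=E_PH(B;Z_1,\dots,Z_m)$. Here $B$ ranges over the $d\times p$ matrices of rank $d$, and the $Z_i=(X_i,Y_i^*)$ are independent with law $P$. For each $B$, the kernel is measurable, symmetric and bounded on bounded sets. Criteria based on observed trial data are included, by averaging over the treatment assignments.

Let $\mathcal P(B)$ be the set of laws such that:

- $X$ has a density on $[-1,1]^p$ that is bounded above and away from zero;
- $Y^*$ is bounded;
- $D(x)=Q(Bx)$ for some strongly monotone Lipschitz map $Q$.

The criterion is *valid* if $B$ maximizes $C_P$ whenever $P\in\mathcal P(B)$. For $K=2$, the concordance function is valid.

**Theorem 6:** *Let $p\ge K$ and let the criterion be valid. Fix $B,B'$ and $y_1,\dots,y_m\in\mathbb R^K$, and write $z_i=(x_i,y_i)$. If $K\ge3$, then*
$$H(B;z_1,\dots,z_m)=H(B';z_1,\dots,z_m)$$
*for almost all $x_1,\dots,x_m\in[-1,1]^p$. If $K=2$, this holds for almost all $x_1,\dots,x_m$ that $B$ and $B'$ put in the same order.*

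The reason is geometric. Points on a line cannot change order without a tie, whereas points in a plane can move around one another.

For $K\ge3$, it follows that no criterion of finite order defined on row spaces is always uniquely maximized at the true one. For $K=2$, a valid kernel that is continuous in $B$ takes finitely many values on a connected set, so it is constant. Hence no continuous surrogate, optimized over the unit sphere, is Fisher consistent for all these designs and links.

The theorem does not cover criteria, such as the unconstrained hinge loss, whose optimizer chooses its own scale according to $P$.

## 5. Conclusion

We extend concordance-assisted learning to any number of treatments and give a sparse estimator that runs in nearly linear time. Two features of the original method fail at different points. A fixed concordance criterion ceases to exist at three treatments, and the root-$n$ rate is lost at four.

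Some questions remain. The bounds differ by logarithmic factors when $q$ grows, and the lower bound is proved only for $q\log p\le n^\gamma$. The upper bound assumes known propensities and a Lipschitz link. The algorithm uses $q$ and $M$, its constants grow quickly with $K$, and we have not studied it numerically.

## Appendix A.

In this appendix we prove the results of Section 3.

**Proof of Lemma 1.** Index the cubes by $z$. Let $\pi_z$ be the probability that $UX$ falls in cube $z$, and put $p_z=P\{\text{Poisson}(\lambda\pi_z)\ge2\}$. For a function $g$ of two independent patients, define
$$\mathbb M g=N^{-1}\sum_zp_z\,E(g\mid UX\text{ and }UX'\text{ lie in cube }z).$$
This is integration against a positive measure. With $\Delta=X-X'$, conditioning on the covariates gives
$$\langle F(U),G\rangle=\mathbb M\big[\{D(X)-D(X')\}^TG\Delta\big].$$

*Upper moment bounds.* Since $p_z\le(\lambda\pi_z)^2/2$, the Cauchy–Schwarz inequality on each cube and (A2) give
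$$\mathbb M(WW')\le\frac{\lambda^2}{2N}\sum_z\Big\{\int_{\text{cube }z}f(y)E(W\mid UX=y)\,dy\Big\}^2\le\frac M2.$$
Therefore, for every $G$ with at most $3s$ nonzero columns,
$$\mathbb M1\le C,\qquad \mathbb M\|G\Delta\|^2\le C\|G\|_F^2,\qquad \mathbb M\{(w_k-w_k')\Delta_j\}^2\le C. \tag{4}$$
Within a cube, $\|U\Delta\|\le h\sqrt d$. So if the rows of $G$ lie in the row space of $U$, then
$$\mathbb M\|G\Delta\|^2\le Ch^2\|G\|_F^2. \tag{5}$$
Put $B_\perp=B-BU^TU$, $\rho=\rho(U)$ and $\sigma^2=\mathbb M\|B\Delta\|^2$. The matrix $B_\perp$ has at most $2s$ nonzero columns, so (4) and (5) give $\sigma\le C(\rho+h)$.

*Lower moment bound.* Let $\beta^T$ be a row of $B$. Write the corresponding row of $B_\perp$ as $ab^T$, with $\|b\|=1$ and $Ub=0$; rows with $a=0$ can be ignored. Let $v_z$ be the volume of the intersection of cube $z$ with the set in (A3). Then $\pi_z\ge v_z/M$, and the law of total variance gives
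$$\pi_z\operatorname{Var}(\beta^TX\mid\text{cube }z)\ge a^2v_z/M.$$

Call a cube light if $\pi_z\le2Mh^d$. The other cubes have total volume at most $1/(2M)$, so $\sum_{\text{light}}v_z\ge1/(2M)$. A light cube has $\lambda\pi_z\le2M$, and hence $p_z\ge e^{-2M}(\lambda\pi_z)^2/2$. At most $Ch^{-d}$ cubes have $v_z>0$. By the Cauchy–Schwarz inequality,
$$\mathbb M(\beta^T\Delta)^2\ge\frac{c\lambda^2a^2}N\sum_{\text{light}}v_z^2\ge ca^2.$$
Summing over rows gives $\sigma\ge c\rho$.

*Conclusion.* By (A1), $|\langle F(U),G\rangle|\le M\sigma(\mathbb M\|G\Delta\|^2)^{1/2}$. With (4), this proves the upper bound in (2). Also by (A1),
$$\langle F(U),(I+R)B\rangle\ge(M^{-1}-M\|R\|)\sigma^2\ge\sigma^2/(2M).$$
By (5), the left side of (3) is at least
$$\frac{\sigma^2}{2M}-C\sigma h\|G\|_F\ge\frac{\sigma^2}{4M}-Ch^2\|G\|_F^2,$$
which proves (3).

Taking $R=0$ and $G=BU^TU$ gives $\rho\|F(U)\|_{(3s)}\ge c\rho^2-Ch^2$. This yields the lower bound in (2) when $\rho\ge h$. When $\rho<h$, that bound is trivial for $C\ge c$. ∎

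**Proof of Lemma 2.** Fix an entry of the score. Let $\zeta_z$ be the unclipped contribution of cube $z$, equal to zero if the cube holds fewer than two patients. The $\zeta_z$ are independent because the sample size is Poisson. By (4), $\sum_zE\zeta_z^2\le CN$.

Clipping at $\sqrt{N/\tau}$ changes the mean of the sum by at most $CN/\sqrt{N/\tau}=C\sqrt{N\tau}$. By Bernstein's inequality, the clipped sum is within $C\sqrt{N\tau}$ of its mean with probability at least $1-2e^{-\tau}$. Divide by $N$ and take a union bound over the $dp$ entries. The norm $\|\cdot\|_{(3s)}$ involves at most $3sd$ of them. ∎

**Proof of Lemma 3.** We take $\kappa\le1/(M\sqrt d)$, so that $h\le1$ and Lemma 1 applies.

*A good starting point.* Put $\Gamma_0=BU^T$, so that $B=\Gamma_0U+B_\perp$. Choose $\Gamma\in\mathcal N$ with $\|\Gamma-\Gamma_0\|_F\le1/(4M^3)$. We claim that some $B^\sharp=(I+R)B$ with $\|R\|\le1/(2M^2)$ satisfies $\|\Gamma U-B^\sharp\|_F\le2r$.

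If $r>1/(2M)$, take $R=0$. Otherwise, the identity $BB^T=\Gamma_0\Gamma_0^T+B_\perp B_\perp^T$ gives $\|\Gamma_0^{-1}\|\le2M$. Take $R=(\Gamma-\Gamma_0)\Gamma_0^{-1}$. Then $B^\sharp-\Gamma U=(I+R)B_\perp$, and the claim follows.

*Thresholding.* Let $Z$ be any $d\times p$ matrix. Let $S$ contain the columns kept by $\mathcal H_s$ and the nonzero columns of $B^\sharp$. Then
$$\|\mathcal H_sZ-B^\sharp\|_F\le\{1+(C_0-1)^{-1/2}\}\,\|(Z-B^\sharp)_S\|_F. \tag{6}$$
This is clear if $s=p$. Otherwise, at most $q$ columns in the support of $B^\sharp$ are dropped. Each has norm at most that of any kept column. At least $s-q$ kept columns lie outside that support, and there $Z=Z-B^\sharp$. So those dropped columns have total squared norm at most $\frac q{s-q}\|(Z-B^\sharp)_S\|_F^2$. The triangle inequality gives (6).

*Some iterate is accurate.* Fix $\vartheta\in(0,1)$, to be chosen below. Follow the iterates started at $\Gamma U$, and put $e_i=\|B_i-B^\sharp\|_F$. Suppose that $\rho(U_i)>\vartheta r$ for all $i<T$.

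Let $S$ consist of the supports of $B_i$ and $B^\sharp$ and the columns kept in step $i$, so that $|S|\le3s$. If $e_i\le2r$, then $\|B_i\|_F\le C$. Apply (3) with $G=B_i$, together with (2). For a small enough constant $\eta$, this gives
$$\|\{B_i+\eta F(U_i)-B^\sharp\}_S\|_F^2\le e_i^2-c\rho(U_i)^2+Ch^2.$$
If $\kappa$ is small in terms of $\vartheta$, the right side is at most $e_i^2-c\vartheta^2r^2/2$. The norm is then at most $e_i-ar$, where $a=c\vartheta^2/8$.

Replacing $F$ by $\hat F$ adds at most $\eta\kappa r$. Choose $\kappa$ and $C_0$ so that $\eta\kappa\le a/4$ and $(C_0-1)^{-1/2}\le a/8$. Then (6) gives $e_{i+1}\le e_i-ar/2$. Since $e_0\le2r$, induction gives $e_T<0$ for $T>4/a$, which is impossible. Hence some scored frame has $\rho\le\vartheta r$.

*Selection.* By (2), the selected frame satisfies
$$c\rho(U)-Ch-\kappa r\le C(\vartheta r+h)+\kappa r.$$
Choosing first $\vartheta$ and then $\kappa$ small gives $\rho(U)\le r/2$. ∎

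**Proof of Theorem 4.** First run the algorithm on an unlimited supply of patients. In every stage, $h\le r/C_1$ and $\lambda h^d=N/\lambda\le1$. The bound in Lemma 2 is at most $Cr\sqrt{C_0/C_1}$. For large $C_1$, both this bound and $h$ are at most $\kappa r$.

Each score uses new patients, so Lemma 2 applies conditionally on the past. For large $C_1$, the probability that any score violates it is at most
$$\sum_{l<L}2dpT|\mathcal N|\,(\alpha/p)^{C_1}e^{-C_1(L-l)}\le\alpha/2.$$
The initial frame has $\rho\le M\sqrt d$. Outside the failure event, Lemma 3 gives $\rho(\hat U)\le2^{-L}M\sqrt d$. Therefore
$$\|\hat U^T\hat U-P_B\|_F=\sqrt2\,\|P_B(I-\hat U^T\hat U)\|_F\le\sqrt2M\rho(\hat U)\le\varepsilon.$$

The total number of patients used is Poisson. Writing $j=L-l$, its mean is at most
$$C\sum_{j\ge1}\Big\{\frac{jt}{(2^j\varepsilon)^2}+\frac{\sqrt{jt}}{(2^j\varepsilon)^{(d+2)/2}}\Big\}\le\frac n2.$$
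It exceeds $n$ with probability at most $e^{-n/6}\le\alpha/2$. This proves the first assertion. The second follows by solving for $\varepsilon$, since the error never exceeds $\sqrt{2d}$. ∎

## Appendix B.

We now prove Theorem 5. In this appendix $c$ and $C$ depend only on $K$. We use four standard facts.

**(F1)** For $1\le k\le p'$, there is a set $\Theta$ of at least two $k$-sparse unit vectors in $\mathbb R^{p'}$, at mutual distance at least $c$, with $\log|\Theta|\ge ck\log(ep'/k)$. This is the sparse Varshamov–Gilbert bound; see Raskutti et al. (2011).

**(F2)** If $\mathrm{KL}(P_\theta,P_0)\le\frac16\log|\Theta|$ for all $\theta\in\Theta$ and some law $P_0$, then every test identifies $\theta$ with average probability at most $3/4$. This is Fano's argument, since the binary divergence between $3/4$ and $1/|\Theta|$ exceeds $\frac16\log|\Theta|$.

**(F3)** In a fixed dimension, every log-concave density with mean zero and identity covariance is at least $c$ on the ball $\|z\|\le c$ (Lovász and Vempala, 2007). It is at most $Ce^{-c\|z\|}$ everywhere (Kim and Samworth, 2016).

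**(F4)** An $l\times k$ matrix of independent uniform signs has squared operator norm at most $C(l+k+x)$ with probability at least $1-2e^{-x}$ (Vershynin, 2018).

**Proof of Theorem 5.** Write $X=(u,v)$ with $u\in\mathbb R^d$ and $v\in\mathbb R^{p'}$, where $p'=p-d$. Take $\Theta$ from (F1) with $k=q-d$, so that $\log|\Theta|\ge ct_0$. Let $\mathbf e_1$ be the first unit vector of $\mathbb R^d$. For $0<\delta\le1$, put
$$B_\theta X=u+\delta(\theta^Tv)\mathbf e_1.$$
These matrices have singular values in $[1,\sqrt2]$. The off-diagonal block of $P_{B_\theta}$ is $\delta\mathbf e_1\theta^T/(1+\delta^2)$, so the projections are at mutual distance at least $c\delta$. Throughout, $\nu=0$, $Y=0$ when $A=0$, and $Y=u_a$ when $A=a\ge2$.

*Step 1: the first term.* Let $X$ be uniform on $[-1,1]^p$ and let $Q$ be the identity. When $A=1$, let $Y$ be $D_1(X)$ plus standard normal noise. Conditions (A1)–(A3) hold by (F3). The divergence from the model with $\delta=0$ is at most $Cn\delta^2$. So (F2), with $\delta=c\sqrt{t_0/n}$, gives the first term.

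*Step 2: the construction for the second term.* Put $\ell=\min(\sqrt q,4\sqrt{\log n})$. Choose $h$ within a factor two of $(t_0\ell^2/n^2)^{1/(d+2)}$, with $2/h$ an integer. Put $\delta=c_1h/\ell$ for a small constant $c_1$.

Cut $[-1,1]^d$ into $J=(2/h)^d\le Cn^2$ cells of side $h$. If $J<n$, then $\delta^2\le Ct_0/n$ and Step 1 already proves the theorem. So assume $J\ge n$.

Give each cell $j$ an independent uniform sign vector $\xi_j\in\{-1,1\}^{p'}$. Let $u$ be uniform on $[-1,1]^d$. Given $u$ in cell $j$, let $v\in[-1,1]^{p'}$ have density
$$2^{-p'-1}\Big\{1+\prod_{a=1}^{p'}(1+\xi_{ja}v_a)\Big\}.$$
Averaged over $\xi_j$, this density is uniform. For a single patient in cell $j$,
$$E(\xi_j\mid u,v)=v/2. \tag{7}$$

Let $\psi_j:\mathbb R^d\to[0,1]$ be $1/h$-Lipschitz, equal to one within sup-distance $h$ of cell $j$, and zero beyond sup-distance $2h$. Define
$$Q(y)=y-2\delta\,\mathbf e_1\sum_j(\theta^T\xi_j)\psi_j(y),\qquad D(x)=Q(B_\theta x).$$
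When $A=1$ and $|D_1(X)|\le2$, let $Y\in\{-3,3\}$ have mean $D_1(X)$. When $A=1$ and $|D_1(X)|>2$, let $Y=D_1(X)$.

*Step 3: conditions (A1) and (A3).* Each of the events $|\theta^T\xi_j|>\ell$ and $|\theta^Tv|>\ell$ has probability at most $2n^{-8}$, with $\xi$ random. If $\ell=\sqrt q$ they are empty, and otherwise Hoeffding's inequality applies.

So, with probability $1-o(1)$, $|\theta^T\xi_j|\le\ell$ for all $j$. The supports of the $\psi_j$ have bounded overlap. Hence $Q$ minus the identity is then $Cc_1$-Lipschitz, and (A1) holds for small $c_1$.

The law of $X$ is at least half the uniform law on the cube. Both $f(y)$ and $f(y)\operatorname{Var}(b^TX\mid UX=y)$ increase with the underlying measure, the latter because it is a minimum of integrals of squares. So (A3) follows from (F3).

*Step 4: condition (A2).* Put $t_1=\lceil5s\log p\rceil$. Apply (F4) to the matrix with rows $\xi_j^T$, for every choice of $l$ rows and $\min(5s,p')$ columns, with $x=t_1+2l\log(eJ/l)$. A union bound shows the following with probability $1-o(1)$. For all $l$ and all $5s$-sparse unit vectors $g$, the $l$ largest values of $(g^T\xi_j)^2$ sum to at most $C\{t_1+l\log(eJ/l)\}$. Fix such a $\xi$.

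Given $U$ and $b$, let the rows of $V$ be an orthonormal basis for the span of $\theta$, the $v$-part of $b$ and the $v$-parts of the rows of $U$. There are at most $d+2$ rows, each $5s$-sparse.

Put $Z=(u,Vv)$ and $a_j=\|V\xi_j\|$. Then $UX=\tilde UZ$, where $\tilde U$ has orthonormal rows, and $W\le C(1+\|Z\|^2)$.

In cell $j$, the law of $v$ is a mixture of two log-concave laws. Their means are $0$ and $\xi_j/3$, and their covariances are $I/3$ and $2I/9$. By (F3), the density of $Z$ multiplied by $1+\|Z\|^2$ is at most $\sum_jg_j$, where
$$g_j(u,z)=C(1+a_j^2)\,I(u\in\text{cell }j)\,\big(e^{-c\|z\|}+e^{-c\|z-V\xi_j/3\|}\big).$$
Let $\Pi g$ denote the marginal of $g$ under $\tilde U$. It suffices to bound $\|\sum_j\Pi g_j\|_2$. We use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.

For one cell, $\|\Pi g_j\|_\infty\le C(1+a_j^2)$ and $\|\Pi g_j\|_1\le C(1+a_j^2)/J$. So the $t_1$ cells with the largest $a_j$ contribute at most $Ct_1\log(eJ)/\sqrt J$. This is $o(1)$, because $t_1=O(n^\gamma)$ and $J\ge n$.

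For $l>t_1$, the $l$th largest $a_j^2$ is at most $C\log(eJ/l)$. So, for each integer $k\ge1$, at most $CJe^{-ck^2}$ of the remaining cells have $a_j\in[k-1,k)$. The cells are disjoint, so the sum of their $g_j$ is at most
$$Ck^2\,I(u\in[-1,1]^d)\,e^{-c(\|z\|-k)_+}.$$
The marginal of that sum has supremum at most $Ck^{d+4}$ and integral at most $Ck^2e^{-ck^2}$. The resulting $L_2$ norms are summable in $k$. Thus (A2) holds, for large $n$, with a constant that depends only on $K$.

*Step 5: the information bound.* For patient $i$, put
$$\zeta_i=\{D_1(X_i)-u_{i1}\}\,I(|\theta^Tv_i|\le\ell),$$
and let $\bar\zeta_i$ be $\zeta_i$ clipped to $[-1,1]$. Let $P_\theta$ be the law of the sample, averaged over $\xi$, when the outcomes under treatment 1 are instead drawn from $\{-3,3\}$ with means $u_{i1}+\bar\zeta_i$.

If all $|\theta^T\xi_j|$ and $|\theta^Tv_i|$ are at most $\ell$, then $|\zeta_i|\le Cc_1h\le1$ and nothing has changed. So $P_\theta$ is within $o(1)$, in total variation, of the averaged law of the sample from Step 2.

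Let $P_0$ be the corresponding law with means $u_{i1}$. The covariates and treatments have the same law under $P_\theta$ and $P_0$.

Call a cell *near* patient $i$ if it is within sup-distance $3h$ of $u_i$. Since $\delta\ell\le h$, the variable $\zeta_i$ involves only the signs of near cells, and
$$|\zeta_i|\le\delta|\theta^Tv_i|+2\delta\sum_{j\text{ near }i}|\theta^T\xi_j|. \tag{8}$$
Call a patient *isolated* if no other $u_{i'}$ is within sup-distance $8h$. Cells near an isolated patient are near no other patient.

Let $\mathcal X$ denote all covariates. Given $\mathcal X$, the $\xi_j$ are independent. So the conditional law of the outcomes has one factor for each isolated patient and one factor for all the others.

For an isolated patient, $E(\zeta_i\mid\mathcal X)=0$. This is trivial if $|\theta^Tv_i|>\ell$. Otherwise the patient's own cell has $\psi_j(B_\theta X_i)=1$, so by (7) its term has conditional mean $-\delta\theta^Tv_i$. This cancels the shift in the index. The other near cells are empty, so their terms have conditional mean zero.

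The divergence between two laws on $\{-3,3\}$ with means in $[-2,2]$ is at most $C$ times the squared difference of the means. The isolated patients therefore contribute at most
$$C\sum_iE\{\zeta_i^2I(|\zeta_i|>1)\}\le Cn\delta^2qn^{-8}\le C\delta^2.$$

For the remaining factor, use convexity of the divergence to condition on $\xi$. By (8), $E(\zeta_i^2\mid u_1,\dots,u_n)\le C\delta^2$. A patient fails to be isolated with probability at most $Cnh^d$. Since $n^2h^d\ge c$,
$$\mathrm{KL}(P_\theta,P_0)\le Cn^2h^d\delta^2\le Cc_1^2t_0\le\tfrac16\log|\Theta|$$
for small $c_1$.

*Step 6: conclusion.* By (F2), every estimator has error at least $c\delta$ with probability at least $1/4-o(1)$, averaged over $\theta$ and $\xi$. By Steps 3 and 4, the pairs $(\theta,\xi)$ that violate (A1)–(A3) have probability $o(1)$. So for some admissible pair the probability is at least $1/5$. Finally,
$$\delta\ge c\,\ell^{-d/(d+2)}(t_0/n^2)^{1/(d+2)}.$$
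Taking the larger of this bound and that of Step 1 proves the theorem. ∎

## Appendix C.

**Proof of Theorem 6.** Fix $y_1,\dots,y_m$.

*Step 1: nearby matrices.* Fix two matrices $B,B'$ of rank $d$, and put $\Phi=H(B;\cdot)-H(B';\cdot)$. Let $\Omega(B,B')$ be the open set of tuples $(x_1,\dots,x_m)$ of interior points of the cube such that
$$\max_i\|(B-B')x_i\|<g/32,\qquad\text{where } g=\min_{i\ne j}\|B(x_i-x_j)\|.$$
We show that $\Phi(z_1,\dots,z_m)=0$ almost everywhere on $\Omega(B,B')$.

Fix a tuple in this set. Let $O_i$ be disjoint balls inside the cube, of a common radius and centered at the $x_i$. Take them so small that $B$ and $B'$ each move by less than $g/16$ between $x_i$ and any point of $O_i$. Let $\mathcal Y\subset\mathbb R^K$ consist of $y_1,\dots,y_m$ and the vertices of a large cube.

For positive weights $\omega_{i,y}$ that sum to one, let $P_\omega$ be the following law. With probability $\omega_{i,y}$, $X$ is uniform on $O_i$ and $Y^*=y\in\mathcal Y$. Let $D^{(i)}$ be its contrast on $O_i$. We consider the weights for which $\|D^{(i)}-Bx_i\|<g/32$ for all $i$. They form a nonempty relatively open subset of the simplex.

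The balls of radius $g/4$ around the $D^{(i)}$ are disjoint. On the $i$th ball, put
$$Q(y)=D^{(i)}+2\big(\|y-D^{(i)}\|-g/8\big)_+\frac{y-D^{(i)}}{\|y-D^{(i)}\|},$$
and put $Q(y)=y$ elsewhere. This map is Lipschitz and has a positive semidefinite Jacobian almost everywhere, so it is monotone. For $x\in O_i$, both $Bx$ and $B'x$ are within $g/8$ of $D^{(i)}$. Hence $Q(Bx)=Q(B'x)=D^{(i)}$.

Now approximate $P_\omega$ by a member of $\mathcal P(B)$. Mix the covariate law with the uniform law on the cube, with weight $\epsilon$, and use the link $Q(y)+\epsilon y$. On each $O_i$, the new contrast is obtained by changing the positive outcome probabilities by $O(\epsilon)$. Elsewhere, use bounded deterministic outcomes with the required contrast.

These laws have a common bounded support and converge to $P_\omega$ in total variation. Validity therefore gives $E_{P_\omega}\Phi\ge0$. The same argument with $B'$ gives $E_{P_\omega}\Phi\le0$.

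The function $\omega\mapsto E_{P_\omega}\Phi$ is a homogeneous polynomial of degree $m$. It vanishes on a relatively open subset of the simplex, so all its coefficients vanish. By symmetry, the coefficient of $\prod_i\omega_{i,y_i}$ is $m!$ times the average of $\Phi$ over $O_1\times\dots\times O_m$, with outcomes $y_1,\dots,y_m$. Shrinking the balls, Lebesgue's differentiation theorem proves the claim.

*Step 2: arbitrary matrices.* Let $\mathcal B$ consist of the two matrices in the theorem and all rational $d\times p$ matrices of rank $d$. This set is countable. So, for almost every $x=(x_1,\dots,x_m)$, the conclusion of Step 1 holds for all pairs from $\mathcal B$. For almost every $x$, both given matrices also belong to the open set
$$\mathcal G(x)=\{G\in\mathbb R^{d\times p}:\operatorname{rank}G=d\text{ and }Gx_1,\dots,Gx_m\text{ are distinct}\}.$$

Fix such an $x$. Every point of $\mathcal G(x)$ has a neighborhood in which any two matrices $G,G'$ satisfy $x\in\Omega(G,G')$. Since $\mathcal B$ is dense, $H(\cdot\,;z_1,\dots,z_m)$ takes a single value on the members of $\mathcal B$ in each connected component of $\mathcal G(x)$.

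The complement of $\mathcal G(x)$ consists of finitely many subspaces of codimension $d$ and the rank-deficient matrices, which form an algebraic set of codimension $p-d+1\ge2$. If $d\ge2$, removing these sets leaves the space connected, which proves the first assertion. If $d=1$, the components are the open convex cones on which the order of $Gx_1,\dots,Gx_m$ is fixed, which proves the second. ∎
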